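# On the Price of Causality for Highly Reliable Scheduling of Real-Time Traffic in Collocated Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study deadline-constrained scheduling when nearly every packet has to be delivered. Suppose that a scheduler that knows the future can limit each of $K$ mutually interfering links to losing a fraction $\delta$ of its packets. Known guarantees for causal policies under general Markovian traffic are multiplicative, so they allow a constant loss however small $\delta$ is. We determine the best possible guarantee over reliable channels. As $\delta\to0$, the worst-case per-link loss of the best causal policy is
$$(1+o(1))\,\delta^{1/k}/k,\qquad k=\min\{K,\ln(1/\delta)\},$$
uniformly in $K\ge2$. A randomized policy attains this value without knowing the traffic statistics, and knowing them does not improve it. In the underlying problem with fixed weights and arbitrary inputs, the gain from randomization is unbounded. We further show that the worst-case loss is $\Theta(\sqrt\delta)$ for every $K\ge2$ if the links have independent traffic. If packets can be fragmented and a small fraction $\sigma$ of the bandwidth is spare, the best exponent of $\delta$ in large networks is $\sigma+O(\sigma^2)$. Finally, without spare bandwidth, disjoint unions of cliques are the only interference graphs on which the worst-case loss vanishes with $\delta$.

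## I. Introduction

Real-time applications specify a *delivery ratio*, the fraction of a link's packets that must arrive before their deadlines. In control and safety applications this fraction is very close to one, and the quantity of interest is the loss. A network that delivers 99% of its packets loses ten thousand times more than one that delivers 99.9999%.

Optimal policies are known when the traffic of each frame is revealed at the start of the frame [3], [4]. For other traffic, policies are usually compared by their *efficiency ratio*, the fraction of the achievable delivery ratios that they guarantee. In collocated networks, Largest-Deficit-First has ratio $1/2$ [5], [2]. Tsanikidis and Ghaderi [1] showed that randomization raises this to $1-(1-1/K)^K>1-1/e$ under unknown Markovian traffic. Their analysis compares the policy with a non-causal scheduler. If that scheduler delivers 99.9999%, the guarantee for a large network is about 63%, although the simulations in [1] reach about 99% in some small examples. This leaves open whether near-perfect delivery in hindsight implies near-perfect causal delivery.

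The results of [1] build on single-buffer management with weighted packets [6], [7], [9]; see [10] for a recent account. A better competitive ratio for that problem cannot settle our question, since no randomized algorithm guarantees more than $4/5$ of the offline optimum [8]. The closest earlier viewpoint is the loss-bounded analysis of Kesselman and Mansour [11]. For finite buffers with differentiated services, they bound the online loss by the offline loss plus a constant fraction of the offline benefit. Here we need a bound that tends to zero with the offline loss and holds on every link.

We borrow several ideas. Our hard traffic is a reweighting of the two-slot instances of Hajek [6] and of Chin and Fung [8]. Randomly shifted geometric weight classes are a standard device (e.g., [13]), and so is the use of extra processors for different weight classes [12]. We pass from weights to delivery ratios through deficits, as in [1], using frames that grow with the backlog, as in [15].

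### A. Contributions

**The Price of Causality.** For Markovian traffic on $K\ge2$ collocated links, a non-causal loss $\delta$ becomes a causal loss of $(1+o(1))\delta^{1/K}/K$ in the worst case, as long as $K\le\ln(1/\delta)$. For larger $K$, it becomes $(1+o(1))/(e\ln(1/\delta))$. The upper and lower bounds agree in the leading constant. For example, at $\delta=10^{-6}$, every causal policy can be forced to lose 0.33% on some link when $K=3$, and 2.5% when $K=14$.

**An Unbounded Gain from Randomization.** With fixed weights and arbitrary inputs, our randomized rule loses a vanishing fraction of the weight as $\delta\to0$. Every deterministic algorithm can be made to lose a quarter of it.

**Two Ways to Recover Reliability.** If the links have independent traffic and their arrival rates are known, a loss of about $\sqrt\delta$ can be guaranteed for any $K$. This is about 0.1% in the example above. If packets can be fragmented, a spare fraction $\sigma$ of the bandwidth gives a loss of order $\delta^\sigma$ under arbitrary correlations. The first bound is tight up to a constant factor. The exponent in the second is tight to first order in $\sigma$.

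## II. Model and Definitions

*Network Model.* We use the model of [1]. There are $K$ links, and time is slotted. In each slot, the transmitting links form an independent set of an interference graph $G$, and each of them delivers one packet. Except in Section III-D, the network is *collocated*, i.e., $G$ is complete.

*Traffic Model.* A packet that arrives in slot $t$ with deadline $d$ can be sent in its *window* $[t,t+d-1]$. Otherwise it is lost. The arrivals and deadlines in slot $t$ are a function of the state of a finite irreducible Markov chain, which may be hidden and periodic. Link $l$ receives $a_l(t)$ packets in slot $t$, with long-run rate $\bar a_l>0$. Our bounds do not depend on the number of states, the largest deadline $d_{\max}$, or the largest burst.

We say that the *links are independent* if each link is driven by its own chain, these chains are independent, and the joint chain is irreducible. The stationary law is then a product law.

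*Delivery Requirement and Deficit.* Let $I_l(t)$ be the number of packets delivered by link $l$ in slot $t$. The link has *loss at most $\varepsilon$* if, almost surely,
$$\liminf_{T\to\infty}\frac{\sum_{t\le T}I_l(t)}{\sum_{t\le T}a_l(t)}\ge1-\varepsilon .$$
For a target delivery ratio $p$, the deficits evolve as
$$w_l(t+1)=[w_l(t)+p\,a_l(t)-I_l(t)]^+ .$$
Write $\|w\|=\sum_l w_l$. The deficits are *stable* if $\limsup_T\frac1T\sum_{t\le T}\mathbb E\|w(t)\|<\infty$. Since the increments are bounded, stability implies $w_l(t)/t\to0$ almost surely [16, Ch. 2]. Every link then has loss at most $1-p$.

*Objective.* A traffic process is *$\delta$-feasible* if, almost surely, its realization admits a schedule with loss at most $\delta$ on every link. This schedule may depend on the future. A *causal* policy uses only past and present arrivals and its own random choices.

For a given traffic process, take the infimum of all $\varepsilon$ such that some causal policy has loss at most $\varepsilon$ on every link. This policy may know the Markov chain. Let $\varepsilon_G(\delta)$ be the supremum of this value over all $\delta$-feasible processes on $G$. For $K$ collocated links, we write $\varepsilon_K(\delta)$.

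One of our policies *guarantees loss $\varepsilon$* if it stabilizes the deficits for every $p<1-\varepsilon$ and every $\delta$-feasible process in the class considered.

## III. Randomized Scheduling Algorithms

Each policy below is built from a *rule*. A rule receives fixed positive link weights, starts with empty buffers, and causally schedules a finite sequence of arrivals.

The policy runs its rule in frames. If a frame starts with deficits $w$, let $b=\lceil(1+\|w\|)^{1/4}\rceil$. The frame lasts $b^2+b$ slots. The policy first waits for a number of slots drawn uniformly from $\{1,\dots,b\}$. It then gives the arrivals of the next $b^2$ slots to the rule, with weights $w_l+1$, and follows the rule until the frame ends.

When discussing a rule, we write its weights as $w_1\le\dots\le w_K$. An *EDF queue* is a virtual queue of copies of packets. In every slot in which it is nonempty, it serves a copy with the earliest deadline. A copy that is not served within its window *expires*.

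### A. Collocated Networks

Earliest-deadline-first loses as few packets as possible, but it may lose heavy ones. Strict priority protects heavy packets, but it loses packets needlessly. Our rule cuts the links into classes at random. It uses deadlines within a class and priority between classes.

For $\delta\le e^{-2}$ and $K\ge2$, set
$$L=\ln(1/\delta),\quad k=\min\{K,L\},\quad q=\delta^{1/k},\quad \gamma=L/k-1 .$$
Thus $\gamma\ge0$ and $q=e^{-1-\gamma}$. Also set
$$(P,h)=\begin{cases}(k,\,0),& k\le\max\{16,\sqrt L\},\\ (k-2\sqrt k,\ \sqrt k),&\text{otherwise.}\end{cases}$$
In both cases $P-h\ge1$.

> **Algorithm 1: CUT-EDF**
> 1. Place the links on a line, at $x_1=0$ and $x_{l+1}=x_l+[\ln(w_{l+1}/w_l)-\gamma]^+$.
> 2. Draw $U$ uniformly from $[0,P)$ and $V_j$, $j\in\mathbb Z$, uniformly from $[0,h]$, all independently. The *cuts* are $c_j=U+jP+V_j$. *Class $j$* consists of the links with $c_j\le x_l<c_{j+1}$.
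> 3. Run an EDF queue $Q_j$ on copies of all packets of classes $j$ **and higher**.
> 4. If $Q_j$ serves a copy of a class-$j$ packet, class $j$ *offers* that packet. In each slot, transmit the offered packet of the highest class.

Only the queues of nonempty classes have to be simulated, so the rule runs at most $K$ EDF queues.

**Theorem 1.** *In a collocated network, as $\delta\to0$ and uniformly in $K\ge2$,*
$$\varepsilon_K(\delta)=(1+o(1))\,\frac{\delta^{1/k}}{k},\qquad k=\min\{K,\ln(1/\delta)\}.$$
*CUT-EDF guarantees this loss knowing only $K$ and $\delta$. Conversely, for every $\delta\in(0,1)$ and every integer $1\le j\le K$, traffic with deadlines at most two gives*
$$\varepsilon_K(\delta)\ge\frac{\delta^{1/j}}{j+\delta^{1/j}}.\tag{1}$$

*Remark 1.* The proof also gives a bound without asymptotics. For every $\delta\le e^{-2}$, the choice $(P,h)=(k,0)$ guarantees loss $2e\,\delta^{1/k}/k+2\delta$. Both upper bounds apply, in particular, whenever some causal policy achieves loss $\delta$.

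*Remark 2.* The traffic behind (1) has links that carry a very small share of all packets, as an alarm link would. Such links also arise when there are many links of similar rates. The lower bound $(1-o(1))/(e\ln(1/\delta))$ holds with $O(1/\delta)$ links whose rates are within a factor of four (Section V-C).

The next result isolates the role of randomization. Call a finite input with fixed link weights *$\delta$-admissible* if some schedule loses at most a fraction $\delta$ of its total weight. The number of links is unrestricted.

**Theorem 2.** *On $\delta$-admissible inputs to a collocated network, the best worst-case expected fraction of weight lost by a randomized online algorithm is $(1+o(1))/(e\ln(1/\delta))$ as $\delta\to0$. For every $\delta>0$, every deterministic online algorithm loses more than $1/4$ of the weight on some $\delta$-admissible input.*

The deterministic bound concerns arbitrary inputs. It makes no claim about policies that know or learn a Markov chain.

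### B. Independent Links

If the links are independent, giving priority to a few low-rate links harms every other link only slightly. Let $\mu=\sqrt{\delta/(1-\delta)}$ and $z_l=\sum_{i>l}\bar a_i$.

> **Algorithm 2: TOP-EDF**
> 1. Draw $Z$ from the exponential distribution with mean $\mu$. Link $l$ is *protected* if $z_l+\bar a_l\le Z$.
> 2. Run one EDF queue for each protected link, and one shared EDF queue for all the other links.
> 3. Among the packets served by these queues in a slot, transmit the one whose link has the largest index.

**Theorem 3.** *Consider $K\ge2$ independent collocated links and $0<\delta\le1/4$. Knowing only $\delta$ and the arrival rates, TOP-EDF guarantees loss $\delta+\sqrt{\delta/(1-\delta)}$. There is $\delta$-feasible traffic with independent links on which no causal policy has loss less than $\sqrt\delta/6$ on every link.*

### C. Spare Bandwidth

In this subsection, a packet consists of $m$ fragments, and the original channel consists of $m$ sub-bands. Each sub-band carries one fragment per slot. The causal policy has $m+a$ sub-bands, of which a fraction $\sigma=a/(m+a)$ is spare. A packet is delivered if all its fragments are sent within its window. Feasibility still refers to the original channel.

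> **Algorithm 3: BAND-EDF**
> 1. Let $r=\delta^{-1/(m+a)}$. The *level* of link $l$ is $\lfloor\log_r w_l\rfloor$.
> 2. Sub-band $s\in\{0,\dots,m+a-1\}$ carries the levels $j$ with $(j-s)\bmod(m+a)<m$. A packet puts one fragment on each of the $m$ sub-bands that carry its level.
> 3. On each sub-band, the carried levels form *runs* of $m$ consecutive levels. Keep one EDF queue per run, and transmit the fragment served by the highest nonempty run.

**Theorem 4.** *Let $m,a\ge1$ be integers and $0<\delta\le1/2$. In a collocated network with fragmentation as above, BAND-EDF guarantees loss $3m\,\delta^\sigma$. If $a<m$ and $K\ge m/a$, there is $\delta$-feasible traffic on which no causal policy has loss less than $\sigma\,\delta^{\sigma/(1-2\sigma)}$ on every link.*

For example, $m=a=1$ gives loss $3\sqrt\delta$ with a second channel and no fragmentation.

### D. General Networks

Without spare bandwidth, the restriction to collocated networks is necessary.

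**Theorem 5.** *If $G$ is a disjoint union of cliques, then $\varepsilon_G(\delta)\to0$ as $\delta\to0$. For every other graph, $\varepsilon_G(\delta)\ge1/7$ for all $\delta\ge0$.*

## IV. Analysis Technique

We start with the classical optimality of EDF [14], and include a short proof.

**Lemma 1.** *On a finite input, the number of packets that expire in an EDF queue is at most the number lost by any single-channel schedule.*

*Proof.* Take an expired packet whose window ends in slot $d$. Let $[s,d]$ be the longest interval in every slot of which the queue holds a packet whose window ends by $d$. This interval contains the window of the expired packet. In each of its slots, EDF serves a packet whose window ends by $d$. That packet did not arrive before $s$, by maximality, so its window also lies in $[s,d]$.

Let $J$ be the union of these intervals, and let $X$ be the number of expired packets. At least $|J|+X$ packets have windows inside $J$. Any schedule delivers at most $|J|$ of them. ∎

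*Stationary Frames.* A *stationary $n$-slot input* consists of the packets that arrive during $n$ consecutive slots of the stationary traffic process. Let $N_l$ be the number of these packets on link $l$, so $\mathbb EN_l=n\bar a_l$. For a non-causal schedule of this input, let $O_l$ be the number of packets it loses on link $l$.

**Lemma 2.** *For $\delta$-feasible traffic, every $n$, and every vector $v\ge0$,*
$$\mathbb E\Big[\min\sum_l v_lO_l\Big]\le\delta n\sum_l v_l\bar a_l,$$
*where the minimum is over all schedules of a stationary $n$-slot input.*

*Proof.* Fix a realization of the traffic and a schedule with loss at most $\delta$ on every link. Let $M_t$ be the minimum above for the arrivals in slots $t+1,\dots,t+n$. Restricting the fixed schedule to these arrivals gives an upper bound on $M_t$. Each packet belongs to at most $n$ of these inputs. Hence
$$\sum_{t<T}M_t\le n\sum_l v_l(\delta\bar a_l+o(1))\,T .$$
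Divide by $T$ and apply the ergodic theorem for finite irreducible chains. ∎

**Proposition 1.** *Fix a traffic process. Suppose that, for all weights $w$ and all $n$, a rule loses expected weight at most $\varepsilon n\sum_l w_l\bar a_l$ on a stationary $n$-slot input. Then its policy stabilizes the deficits for every $p<1-\varepsilon$.*

*Loss Analysis.* A rule loses a packet in one of two ways. Its copy may *expire* in the queue responsible for it, which in CUT-EDF is the queue of its own class. Otherwise the copy is served, and the packet may *collide* with a packet of higher priority. We charge expirations to the losses of the non-causal schedule, and collisions to the total weight.

*Lower Bounds.* Suppose that a policy has loss at most $\varepsilon$ on every link, and fix weights $w\ge0$. The time average of the lost weight is bounded, and its limit superior is almost surely at most $\varepsilon\sum_l w_l\bar a_l$. By Fatou's lemma,
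$$\limsup_{T\to\infty}\frac1T\,\mathbb E[\text{weight lost by time }T]\le\varepsilon\sum_l w_l\bar a_l.\tag{2}$$

## V. Proofs of Main Results

### A. Proof of Proposition 1

Consider a frame that starts with deficits $w$, and condition on the past, including the hidden state. Asymptotic notation in this proof refers to $\|w\|\to\infty$. It is uniform over the finitely many hidden states. Let $A_l$ and $S_l$ be the arrivals and deliveries of link $l$ in the frame.

The Cesàro averages of an irreducible transition matrix converge to the stationary law. Therefore $\mathbb EA_l=(\bar a_l+o(1))b^2$. For the same reason, the random wait makes the input to the rule $o(1)$-close in total variation to a stationary $b^2$-slot input. Stopping the rule at the end of the frame removes at most $d_{\max}$ slots of deliveries. It follows that
$$\mathbb E\sum_l w_lS_l\ge(1-\varepsilon)b^2\sum_l w_l\bar a_l-o(b^2\|w\|).$$

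Let $\Phi(t)=\frac12\sum_l w_l(t)^2$. In one slot, $\Phi$ increases by at most $\sum_l w_l(t)(p\,a_l(t)-I_l(t))+O(1)$. Within the frame, $w_l(t)=w_l+O(b^2)$. So the change over the frame satisfies
$$\Delta\Phi\le\sum_l w_l(pA_l-S_l)+O(b^4).$$
Here $b^4=O(\|w\|)=o(b^2\|w\|)$. With $c=\frac12(1-\varepsilon-p)\min_l\bar a_l$, we obtain $\mathbb E\,\Delta\Phi\le-c\,b^2\|w\|$ for large $\|w\|$.

For large $\|w\|$, the sum of $\|w(t)\|$ over the frame is at most $2b^2\|w\|$. For bounded $\|w\|$, this sum and $\Delta\Phi$ are both bounded. Hence there is a constant $C$ such that, in every frame,
$$\mathbb E\Big[\Delta\Phi+\frac c2\sum_{t\in\text{frame}}\|w(t)\|\ \Big|\ \text{past}\Big]\le C .$$
At most $T+1$ frames start by time $T$. Summing over them gives $\frac c2\sum_{t\le T}\mathbb E\|w(t)\|\le\Phi(0)+C(T+1)$. ∎

This proof only needs the number of deliveries per slot to be bounded, so it also covers Section III-C.

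### B. Loss Analysis of CUT-EDF

Fix a finite input. The next two lemmas hold for any $h\ge0$ and $P\ge h+1$, and their expectations are over the cuts. By the definition of the positions, for $i\le l$,
$$w_l\le w_i\,e^{\,x_l-x_i+(l-i)\gamma},\tag{3}$$
$$w_i\le w_l\,e^{-\gamma-(x_l-x_i)}\quad\text{if }x_i<x_l.\tag{4}$$
Also $(l-i)\gamma\le(k-1)\gamma$, because either $k=K$ or $\gamma=0$.

**Lemma 3.** *The expected weight lost in collisions is at most $\alpha\sum_{l\ge2}w_lN_l$, for each of the following values of $\alpha$:*

*(i) $\alpha=eq/P$;*

*(ii) $\alpha=q/\big(P(1-e^{-\gamma})\big)$, if $\gamma>0$;*

*(iii) $\alpha=(1+1/h)\,q/P$, if $h>0$.*

*Proof.* Introduce a *reference queue* that receives all packets and ignores deadlines. In each slot it serves the nonempty link of largest index, until all packets are served. Let $g(t)$ be the link it serves in slot $t$. This queue does not depend on the cuts, and it serves each packet once. It therefore suffices to bound the expected collision loss in slot $t$ by $\alpha w_{g(t)}$, and to show that there is none if $g(t)=1$ or the reference queue is empty.

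In the reference queue, the packets with $x_l\ge c_j$ form a work-conserving queue. It has the same arrivals as $Q_j$ and no expirations, so it is at least as long as $Q_j$. Thus, if $Q_j$ is nonempty in slot $t$, then $x_{g(t)}\ge c_j$.

Fix $t$ and write $g=g(t)$. Suppose that class $j$ offers a packet of link $f$, and that the packet collides. Then the queue of some higher class is nonempty, so
$$x_f<c_{j+1}\le x_g.\tag{5}$$
In particular, the reference queue is nonempty and $g\ge2$.

To prove (i) and (ii), let $i$ be the last link of class $j$. Then $w_f\le w_i$ and $i<g$, and the interval $(x_i,x_{i+1}]$ contains a cut. Write $y_i=x_{i+1}-x_i$. An interval of length $y_i$ contains a cut with probability at most $y_i/P$. Each class offers at most one packet, so the expected loss in the slot is at most
$$\frac1P\sum_{i<g}w_iy_i .$$
By (4), the sum is at most
$$w_ge^{-\gamma}\sum_{i<g}y_i\,e^{-(x_g-x_i)}\le w_ge^{-\gamma}\int_0^\infty e^{-s}ds=eq\,w_g .$$
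This proves (i).

If $y_i>0$, then $w_iy_i=w_{i+1}e^{-\gamma}y_ie^{-y_i}\le q\,w_{i+1}$. Going down through the indices with $y_i>0$, the weights $w_{i+1}$ start at no more than $w_g$. They shrink by a factor of at least $e^{\gamma}$ at each step. Summing this geometric series proves (ii).

For (iii), fix $j$ and condition on $U$ and $V_j$. This determines $Q_j$, and hence the link $f$ that it serves in slot $t$, if any. The cut $c_{j+1}$ is still uniform on $[z,z+h]$, where $z=U+(j+1)P$. Let $y$ be the length of $[z,z+h]\cap(x_f,x_g]$, and let $d(z)=[x_g-z-h]^+$. Event (5) has conditional probability $y/h$.

If $y>0$, then $z<x_g$ and $x_g-x_f\ge y+d(z)$. By (4), the conditional expected loss of class $j$ is then at most
$$\frac{w_f\,y}{h}\le\frac{w_g\,e^{-\gamma-d(z)}\,ye^{-y}}{h}\le\frac{q\,w_g}{h}\,e^{-d(z)} .$$
The last bound does not depend on $f$. Summing over $j$ and averaging over $U$ gives
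$$\frac{q\,w_g}{hP}\int_{-\infty}^{x_g}e^{-d(z)}dz=\frac{q\,w_g\,(h+1)}{hP}.\qquad\blacksquare$$

Let $W_i$ be the largest weight in the class of link $i$.

**Lemma 4.** *For any schedule that loses $O_i$ packets on link $i$, the expected weight that CUT-EDF loses by expiration is at most $\sum_i(\mathbb EW_i+2w_i)\,O_i$.*

*Proof.* By Lemma 1, at most $\sum_{i:\,x_i\ge c_j}O_i$ copies expire in $Q_j$. Only those of class $j$ count as losses, and each weighs at most the largest weight in class $j$. So $O_i$ is charged the largest weight of its own class and of every nonempty lower class.

Let link $i$ be in class $j$. Consecutive cuts are at least $P-h\ge1$ apart. Hence, for $u\ge0$, the links of class $j-1-u$ lie below $x_i-u$. By (4), they weigh at most $w_ie^{-u}$. These bounds sum to less than $2w_i$. ∎

*Proof of the upper bound in Theorem 1.* Apply Lemma 2 with $v_i=\mathbb EW_i+2w_i$, which does not depend on the input. By Lemmas 3 and 4, the hypothesis of Proposition 1 holds with
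$$\varepsilon=\max_i\Big\{\alpha\,\mathbf 1(i\ge2)+\delta\,\frac{\mathbb EW_i}{w_i}\Big\}+2\delta.\tag{6}$$
The function $s\mapsto\delta^{1/s}/s$ is increasing on $(0,L]$. So $q/k\ge\sqrt\delta/2$, and $2\delta=o(q/k)$. We will also use the identity
$$\delta\,e^{(k-1)(1+\gamma)}=q.\tag{7}$$
Take $\delta$ small enough that $\sqrt L\ge16$.

**Case 1: $k\le\sqrt L$.** Here $k=K$, $(P,h)=(k,0)$, and $\gamma\ge\sqrt L-1$. Two links at distance $y$ share a class with probability $[1-y/k]^+$. Moreover, $e^y[1-y/k]^+\le e^{k-1}/k$ for all $y$. We bound $W_i$ by the total weight of the links $l\ge i$ in the class of $i$. By (3) and (7),
$$\delta\,\frac{\mathbb EW_i}{w_i}\le\frac{\delta e^{k-1}}{k}\sum_{l=i}^{k}e^{(l-i)\gamma}\le\frac qk\cdot\frac{e^{-(i-1)\gamma}}{1-e^{-\gamma}} .$$
So link 1 bears almost all of the charge for expirations, and it bears none of the charge for collisions. Using Lemma 3(ii) in (6),
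$$\varepsilon\le\frac qk\cdot\frac{1+e^{-\gamma}}{1-e^{-\gamma}}+2\delta=(1+o(1))\frac qk .$$

**Case 2: $k>\sqrt L$.** Each class has width at most $P+h=k-\sqrt k$. By (3) and (7), $\delta W_i/w_i\le q\,e^{1-\sqrt k}$. Using Lemma 3(iii) in (6),
$$\varepsilon\le\frac qk\Big(\frac{1+1/\sqrt k}{1-2/\sqrt k}+k\,e^{1-\sqrt k}\Big)+2\delta=(1+o(1))\frac qk .$$

In both cases the error tends to zero uniformly in $K$. ∎

For Remark 1, take $(P,h)=(k,0)$. The distance from $x_i$ to the next cut above it is uniform on $(0,k]$. So (3) and (7) give $\delta\,\mathbb EW_i/w_i\le\delta e^{(k-1)\gamma}e^k/k=eq/k$. The remark now follows from (6) and Lemma 3(i).

### C. Lower Bounds in Collocated Networks

In this subsection, $k\ge1$ is any integer and $q\in(0,1)$. A *cascade* occupies slots $1,\dots,k$ and has $k+1$ possible packets:

- packet $1$ is on link $1$, with window $[1,1]$;
- packet $i$, for $2\le i\le k$, is on link $i$, with window $[i-1,i]$;
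- packet $k+1$ is on link $k$, with window $[k,k]$.

Only packets $1,\dots,Y$ arrive, where $Y\le k+1$ and $\Pr(Y\ge i)=q^{i-1}$. Give link $i$ weight $q^{1-i}$. The expected total weight is $k+q$.

If $Y\le k$, sending packet $i$ in slot $i$ loses nothing. If $Y=k+1$, sending packet $i+1$ in slot $i$ loses only packet 1. The latter case has probability $q^k$.

**Lemma 5.** *If the channel cannot deliver $k+1$ packets in $k$ slots, every causal policy loses expected weight at least $q$ on a cascade.*

*Proof.* Fix the earlier history and the random choices of the policy. Run it with $Y=k+1$, and let $i$ be the index of a packet that it loses.

Suppose $i\le k$. The window of packet $i$ ends in slot $i$. The arrivals up to slot $i$ are the same for all $Y\ge i+1$. So this packet is lost with probability at least $q^i$, and its weight is $q^{1-i}$.

If $i=k+1$, the packet is lost with probability $q^k$, and its weight is $q^{1-k}$. ∎

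*Proof of the lower bound in Theorem 1.* Repeat independent cascades with $q=\delta^{1/k}$, where $k\le K$. After each cascade, give every unused link a slot of its own, with one packet of deadline one and weight zero. This traffic is $\delta$-feasible and is driven by a finite irreducible chain. By Lemma 5 and (2), any causal loss guarantee satisfies $\varepsilon\ge q/(k+q)$. This is (1). Taking $j=\min\{K,\lfloor L\rfloor\}$ in (1) matches the expression in the theorem up to a factor $1-O(1/L)$. ∎

For Remark 2, take $k=\lfloor L\rfloor$. Replace link $i$ by $\lceil q^{i-k}\rceil$ links of the same weight, and assign each of its packets to one of them uniformly at random. There are $O(1/\delta)$ links. Each receives between $q^{k-1}/2$ and $2q^{k-1}$ packets per cascade on average. The traffic is still $\delta$-feasible, and Lemma 5 is unchanged.

*Proof of Theorem 2.* For the upper bound, run CUT-EDF with its parameter $k$ set to $L$, so that $\gamma=0$. Lemmas 3 and 4 hold for each fixed input. The estimate of $W_i/w_i$ in Case 2 is the same for all links. So the calculation in Case 2 needs only $\sum_i w_iO_i\le\delta\sum_i w_iN_i$, and it gives $(1+o(1))/(eL)$.

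For the randomized lower bound, use a cascade with $q=1/e$ and $k=\lceil L\rceil+1$. The full cascade weighs at least $1/\delta$, so every realization is $\delta$-admissible. By Lemma 5, on some realization the expected fraction of weight lost is at least $q/(k+q)=(1-o(1))/(eL)$.

For a deterministic algorithm, take $q=1/2$ and $2^k\ge1/\delta$. Let $i$ be a packet that it loses on the full cascade. If $i<k$, use the input $Y=i+1$. It can be scheduled without loss, while the algorithm loses weight $2^{i-1}$ out of $2^{i+1}-1$. If $i\ge k$, use the full cascade, which is $\delta$-admissible. The algorithm loses weight $2^{k-1}$ out of $3\cdot2^{k-1}-1$. ∎

### D. Proof of Theorem 3

*Upper bound.* Take a stationary $n$-slot input. We first show that, in any slot $t$, the EDF queue of a single link $i$ is nonempty with probability at most $\bar a_i$.

Compare it with an initially empty work-conserving queue that ignores deadlines and whose stationary arrivals never stop. This queue is at least as long. Let $\beta_t$ be the probability that it is nonempty in slot $t$. Starting a queue earlier can only lengthen it, so stationarity makes $\beta_t$ nondecreasing. Counting services gives $\sum_{t\le T}\beta_t\le T\bar a_i$ for every $T$. Hence $\beta_t\le\bar a_i$.

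Now condition on $Z$. A packet of link $l$ collides only if the queue of a protected link above $l$ is nonempty. These queues are independent of the queue that contains link $l$, and their total rate is at most $\min\{z_l,Z\}$. The expected collision loss is therefore at most
$$n\sum_l w_l\bar a_l\,\mathbb E\min\{z_l,Z\}=n\mu\sum_l w_l\bar a_l\big(1-e^{-z_l/\mu}\big).\tag{8}$$

By Lemmas 1 and 2, expirations on protected links cost at most $\delta n\sum_l w_l\bar a_l$ in expectation.

Feasibility implies $\sum_l\bar a_l\le1/(1-\delta)$. By the same two lemmas, given $Z$, the expected number of expirations in the shared queue is at most $n\mu^2$. Link $l$ is the last unprotected link exactly when $z_l\le Z<z_l+\bar a_l$. This has probability at most $(\bar a_l/\mu)e^{-z_l/\mu}$. So the expirations in the shared queue cost at most
$$n\mu\sum_l w_l\bar a_l\,e^{-z_l/\mu}.\tag{9}$$
The exponentials in (8) and (9) cancel. The total is at most $(\delta+\mu)\,n\sum_l w_l\bar a_l$, and Proposition 1 applies.

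*Lower bound.* Fix $q\in[0.9\sqrt\delta,\sqrt\delta)$. Link 1 receives a packet of deadline one in every odd slot. Link 2 produces bursts. A burst that starts in slot $t$ has one packet with window $[t,t+1]$. With probability $q$, it also has a second packet with window $[t+1,t+1]$. Bursts are separated by geometric idle periods of at least one slot, chosen so that bursts occur at rate $q/2$. The chain of link 2 is aperiodic. Any other links receive independent Bernoulli arrivals with deadline one and total rate $\eta$.

A non-causal schedule sends a one-packet burst in the even slot of its window. For a two-packet burst, it drops one packet of link 1. Link 1 then has loss $(q^2/2)/(1/2)=q^2$, and link 2 has none. Giving priority to the other links adds at most $\eta$ to the loss of any link. So the traffic is $\delta$-feasible if $\eta\le\delta-q^2$.

Give links 1 and 2 weights $1$ and $1/q$, and the others weight zero. Weight arrives at rate $1+q/2$. Consider a burst that starts in an odd slot. If a causal policy does not send the packet of link 1 in that slot, it loses weight 1. If it does, it loses weight $1/q$ with probability $q$. Such bursts occur at rate $q/4$. By (2),
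$$\varepsilon\ge\frac{q}{4+2q}\ge\frac q5>\frac{\sqrt\delta}{6}.\qquad\blacksquare$$

### E. Proof of Theorem 4

Fix a sub-band, and give each fragment the full weight of its packet. Weights within a run differ by a factor of at most $r^m=\delta^{\sigma-1}$. By Lemma 1, the fragments that expire in a run weigh at most $\delta^{\sigma-1}\sum_l w_lO_l$, where the sum is over the links of that run.

Suppose that a fragment of weight $w$ is transmitted in some slot. Each lower run loses at most one fragment by collision in that slot. The one lost by the $u$-th run below weighs at most $w\,r^{-a}\delta^{u-1}$. Since $r^{-a}=\delta^\sigma$ and $\delta\le1/2$, these weights sum to at most $2\delta^\sigma w$.

Every lost packet has a lost fragment, and each link uses $m$ sub-bands. So the lost weight is at most
$$m\Big(2\delta^\sigma\sum_l w_lN_l+\delta^{\sigma-1}\sum_l w_lO_l\Big).$$
Lemma 2 and Proposition 1 give the guarantee $3m\delta^\sigma$.

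For the lower bound, let $k=\lceil m/a\rceil-1\ge1$. In $k$ slots, the channel carries $k(m+a)<(k+1)m$ fragments. So Lemma 5 applies, and repeated cascades force $\varepsilon\ge\delta^{1/k}/(k+1)$. The claim follows from $1/\sigma-2\le k<1/\sigma-1$. ∎

### F. Proof of Theorem 5

If $G$ is a disjoint union of cliques, schedule each clique separately. Theorem 1 applies to cliques with at least two links. On an isolated link, EDF guarantees loss $\delta$, by Lemmas 1 and 2 and Proposition 1.

Otherwise, $G$ has links 1 and 2 that both interfere with link 3 but not with each other. Repeat independent episodes of three slots. In each episode, link 1 has a packet with window $[1,2]$, and link 3 has a packet with window $[1,3]$. One of two equally likely continuations follows.

1. Link 2 receives a packet with window $[2,2]$, and link 3 receives one with window $[3,3]$. All packets are delivered by the schedule $\{3\},\{1,2\},\{3\}$. Avoiding a loss requires link 3 to transmit in slot 1.
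2. Link 3 receives a packet with window $[2,2]$. All packets are delivered by the schedule $\{1\},\{3\},\{3\}$. Avoiding a loss requires link 1 to transmit in slot 1.

Any other links receive packets in slots of their own between episodes. The traffic is $0$-feasible. A causal policy must act in slot 1 without knowing the continuation. It therefore loses at least $1/2$ of a packet per episode in expectation, out of $7/2$ on these three links. By (2), $\varepsilon\ge1/7$. ∎

## VI. Conclusion

We determined, up to a factor $1+o(1)$, the worst-case loss that causality imposes on a collocated network whose Markovian traffic is nearly feasible. A randomized combination of EDF queues attains it without knowing the traffic statistics. The worst case relies on correlation between links, since independent links keep half of the exponent of $\delta$ in a network of any size. All our results assume reliable transmissions, and the per-link results assume a common loss target. The leading constant for independent links and the exact exponent with spare bandwidth remain open.

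## References

[1] C. Tsanikidis and J. Ghaderi, "On the power of randomization for scheduling real-time traffic in wireless networks," *IEEE INFOCOM*, 2020. arXiv:2001.05146.

[2] C. Tsanikidis and J. Ghaderi, "Randomized scheduling of real-time traffic in wireless networks over fading channels," arXiv:2101.04815, 2021.

[3] I-H. Hou, V. Borkar, and P. R. Kumar, "A theory of QoS for wireless," *IEEE INFOCOM*, 2009.

[4] J. J. Jaramillo and R. Srikant, "Optimal scheduling for fair resource allocation in ad hoc networks with elastic and inelastic traffic," *IEEE INFOCOM*, 2010.

[5] X. Kang, W. Wang, J. J. Jaramillo, and L. Ying, "On the performance of largest-deficit-first for scheduling real-time traffic in wireless networks," *IEEE/ACM Trans. Netw.*, 2016.

[6] B. Hajek, "On the competitiveness of on-line scheduling of unit-length packets with hard deadlines in slotted time," *CISS*, 2001.

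[7] A. Kesselman, Z. Lotker, Y. Mansour, B. Patt-Shamir, B. Schieber, and M. Sviridenko, "Buffer overflow management in QoS switches," *SIAM J. Comput.*, 2004.

[8] F. Y. L. Chin and S. P. Y. Fung, "Online scheduling with partial job values: Does timesharing or randomization help?" *Algorithmica*, 2003.

[9] F. Y. L. Chin, M. Chrobak, S. P. Y. Fung, W. Jawor, J. Sgall, and T. Tichý, "Online competitive algorithms for maximizing weighted throughput of unit jobs," *J. Discrete Algorithms*, 2006.

[10] G. Genalti, A. Azize, and V. Perchet, "Online packet scheduling with deadlines and learning," arXiv:2606.00835, 2026.

[11] A. Kesselman and Y. Mansour, "Loss-bounded analysis for differentiated services," *J. Algorithms*, 2003.

[12] C.-Y. Koo, T.-W. Lam, T.-W. Ngan, and K.-K. To, "Extra processors versus future information in optimal deadline scheduling," *ACM SPAA*, 2002.

[13] L. Epstein, A. Levin, D. Segev, and O. Weimann, "Improved bounds for online preemptive matching," *STACS*, 2013.

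[14] F. Glover, "Maximum matching in a convex bipartite graph," *Naval Res. Logist. Quart.*, 1967.

[15] G. D. Çelik, S. C. Borst, P. A. Whiting, and E. Modiano, "Variable frame based max-weight algorithms for networks with switchover delay," *IEEE ISIT*, 2011.

[16] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.
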